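# Pinned Gates in Distribution-Informed Neural Networks for Domain Adaptation Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution-informed neural network of Wu et al. [1] multiplies a wide backbone by a domain-dependent scalar gate. We ask whether training moves the zero set of this gate, which we call the wall, out of the data. We prove that for a sufficiently large initial gate it does not. When the gate and an infinitely wide backbone are trained together on $n$ source examples, the wall stays near its initial position for all time, uniformly in $n$. The training loss falls to $O(\log n/n)$, yet the source test error in dimension $d\ge3$ reaches order at least $n^{1-2/d}/\log n$. With positive probability over the initialization, the target test error reaches order at least $n/\log n$ in every dimension. For a frozen gate we determine the exponent exactly: the target error is $n^{1+o(1)}$ if the wall meets the input domain, and at most $n^{o(1)}$ otherwise. All these results hold for noiseless labels, including the constant label $1$ in both domains.

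## 1 Introduction

Domain adaptation regression uses many labeled source examples to predict in a target domain that has few labels. Similar inputs may need different outputs in the two domains. Wu et al. [1] therefore multiply a shared network $f$ by a domain-dependent scalar function $g^r$, $r\in\{\mathrm{src},\mathrm{tgt}\}$. We call $f$ the *backbone* and $g^r$ the *gate*. Their analysis describes the trained product by kernel regression, with the neural tangent kernel (NTK) of the backbone multiplied by the covariance of the gate.

The gate has one feature that its covariance does not record. It is a centered Gaussian function, so it may change sign inside the input domain. To fit a nonzero label $y$ there, the backbone must approximate the singular function $y/g^{\mathrm{src}}$. A trainable gate seems to offer a way out, since a constant gate is available and has no singularity. This leads to our question.

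> *Does gradient flow move the zero set of the gate out of the data, and what is the cost if it does not?*

We show that the singularity holds the zero set in place. As the loss decreases, the backbone builds a sharper pole along the zero set, and moving the zero set requires rebuilding that pole. The trajectory of gradient flow is too short to do so. The backbone eventually has spikes of height about $n$, relative to the scale of the gate, and these dominate the test error. Our contributions are the following.

- *Frozen Gate:* With the gate fixed at initialization, as in the convergence proof of [1], the target error is either $n^{1+o(1)}$ or at most $n^{o(1)}$. The first case has an explicit positive probability. The kernel predictor of [1] has bounded error on the same data.
- *Trained Gate:* Under joint, nonconvex training from a large enough gate, the zero set is pinned for all time. The required size of the gate does not depend on $n$. This is our main result.
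- *Generalization and Convergence:* Along the pinned trajectory, we bound the test error from below by a quantity that grows as the training loss falls. The loss follows the law $t^{-2/(d+4)}$ until it reaches the resolution of the sample.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

## 2 Related Work

### 2.1 Domain Adaptation

Negative transfer is commonly attributed to a mismatch between the domains [4] or to a wrong prior on their relationship [5]. Here it occurs even for identical domains, and its size grows with the number of source examples.

The closest work is [1]. The proof of its Theorem 4.4 replaces the factor $g(x)g(x')$ in the tangent kernel by its expectation. There is only one gate, however, and widening the backbone does not average it. We keep this factor and show that it changes the conclusion. Our asymptotic results do not bear on the experiments reported in [1].

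### 2.2 Overparameterized Neural Networks

Wide networks train as kernel machines [2, 3]. For hypernetworks, Littwin et al. [6] showed that a product kernel emerges when both networks are wide, and that the dynamics is nonconvex when the primary network stays finite. We follow a nonconvex flow of this kind for infinite time and determine its effect on the test error.

Nurisso et al. [7] found obstructions to training that arise when a conserved quantity has disconnected level sets. The corresponding level sets in our model are connected and contain good solutions, so pinning requires a different explanation.

In fixed dimension, interpolating noisy labels with small Sobolev norm leaves an excess error bounded away from zero [8, 9, 10, 11]. Divergent, or catastrophic [12], error was proved for minimum-norm univariate ReLU networks by Joshi et al. [13], also with noisy labels. We obtain polynomial divergence without noise, along an actual training trajectory.

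We borrow three ideas. That an interpolant of small norm cannot have very narrow spikes comes from [8]. The conservation law is the balancedness identity of [14]. Bounding the length of a trajectory by a gradient inequality is the method of Łojasiewicz and Kurdyka [15].

## 3 Preliminaries

### 3.1 Notation and Neural Network Architecture

Let $\Omega$ be the closed unit ball in $\mathbb R^d$, with $d\ge1$ fixed. There are $n$ labeled source inputs in $\Omega$ and a fixed, possibly empty, finite set of labeled target inputs. Together they form $X$. The labels are values of smooth functions $y^{\mathrm{src}},y^{\mathrm{tgt}}$, and $y:=y^{\mathrm{src}}\ge1$. We write

$$L=\log n,\qquad q=n^{-1/d},\qquad h=(L/n)^{1/d},\qquad \ell=L/n,\qquad s=(d+1)/2 .$$

The network of [1, Eqs. (4)–(5)] is

$$\tilde f(x,\mathbb P^r)=f(x)g^r(x),\qquad g^r(x)=\langle\Phi_x(\mathbb P^r),w_g\rangle,\qquad \Phi_x(\mathbb P^r)=\sum_j\beta_{x,\tilde x^r_j}\,\mathcal K(\cdot,\tilde x^r_j).$$

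Here $\mathcal K$ is the Gaussian process kernel of the backbone and the $\tilde x_j^r$ are basis examples. The coefficient used in [1] is $\beta_{x,\tilde x}=w_1^r\cdot x+w_2^r\cdot\tilde x$. With $e^r=w_1^r/|w_1^r|$, it gives

$$\Phi_x(\mathbb P^r)=(e^r\cdot x)\,\Phi_1^r+\Phi_0^r$$

for vectors $\Phi_1^r,\Phi_0^r$ that do not depend on $x$. Each gate is therefore affine.

We assume that these four vectors are linearly independent, and denote their span by $V$. Only the component of $w_g$ in $V$ matters, and it is initially standard Gaussian. As in [1, Theorem 4.4], $\beta$ is not trained. The four vectors do not depend on $n$ unless stated otherwise.

We take the backbone in its infinite-width limit: $f_t-f_0$ follows gradient flow in the reproducing kernel Hilbert space $\mathcal H$ of its NTK $\Theta$. The norm of $\mathcal H$ is $\|\cdot\|$. The test errors are

$$R^r=\int_\Omega(fg^r-y^r)^2\,dx .$$

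Using test densities bounded above and below would change only constants.

### 3.2 Assumptions

**Assumption 3.1.** $\mathcal H$ is the Sobolev space $H^s(\Omega)$, with an equivalent norm.

For a bias-free fully connected ReLU network with at least two hidden layers, the NTK space on the sphere $\mathbb S^d$ is $H^s(\mathbb S^d)$ [16]; see also [17]. By homogeneity and central projection, Assumption 3.1 holds for such a network applied to $(x,1)$.

Choose orthonormal coordinates whose first is $\xi=e^{\mathrm{src}}\cdot x$. All boxes and cubes are parallel to these axes.

**Assumption 3.2.** The inputs are deterministic, and there is a constant $K$ such that:

1. any two points of $X$ are at distance at least $q/K$;
2. every box $B$ contains at most $K(n|B|+L)$ source inputs, and contains at least $n|B|/K-KL$ of them if $B\subset\Omega$.

This holds for random data once near-duplicates are removed.

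**Lemma 3.3.** *Draw $n'$ independent points from a density bounded above and below on $\Omega$. Discard each point that lies within $\kappa (n')^{-1/d}$ of an earlier draw or of a labeled target input. For every sufficiently small fixed $\kappa>0$, the remaining points satisfy Assumption 3.2, for some fixed $K$, with probability tending to one.*

## 4 Pinned Gates

### 4.1 The Wall of a Distribution-Informed Network

Write the source gate as

$$g^{\mathrm{src}}=a\xi+b=a(\xi-z),\qquad \gamma=(a,b).$$

Its *wall* is the hyperplane $\{\xi=z\}$. Initially $\gamma\sim\mathcal N(0,G)$, where $G$ is the Gram matrix of $\Phi_1^{\mathrm{src}},\Phi_0^{\mathrm{src}}$. The wall meets the interior of $\Omega$ exactly when $b+a$ and $b-a$ have opposite signs. This has probability

$$p_{\mathrm{wall}}=\frac1\pi\arccos\operatorname{corr}(b+a,\,b-a)\in(0,1).$$

The kernel description does not detect this event.

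**Lemma 4.1.** *The mean predictor of [1, Theorem 4.4], namely the minimum-norm interpolant for the kernel $\Theta(x,x')\langle\Phi_x(\mathbb P^r),\Phi_{x'}(\mathbb P^{r'})\rangle$, satisfies $R^{\mathrm{src}}=O(h^{d+1})$ and $R^{\mathrm{tgt}}=O(1)$.*

### 4.2 Gate at Initialization

First freeze $w_g$ and train the backbone on the objective [1, Eq. (7)], with any weights $\alpha\in(0,1)$ and $\mu\ge0$. The discrepancy term of that objective is then constant, because the tangent features do not move. The initial function $f_0$ may be any bounded function, including a sample of the Gaussian process of the backbone.

**Theorem 4.2.** *With probability tending to one over the initialization, the network obtained as $t\to\infty$ satisfies*

$$
\begin{aligned}
&nL^{-4}\le R^{\mathrm{tgt}}\le nL^3\quad\text{and}\quad 1+R^{\mathrm{src}}\ge n^{1-2/d}L^{-2}&&\text{if }|z|<1,\\
&R^{\mathrm{tgt}}\le L^3&&\text{if }|z|>1 .
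\end{aligned}
$$

*In particular, $\log(1+R^{\mathrm{tgt}})/\log n$ converges in probability to a Bernoulli variable of mean $p_{\mathrm{wall}}$.*

### 4.3 Gradient Descent Training

We now train the gate too. We use the source loss alone, which corresponds to $\alpha=1$ and $\mu=0$, so $X$ consists of the source inputs. We start from $f_0=0$, as under the usual symmetric initialization [18]. With subscript $i$ denoting evaluation at $x_i$, gradient flow on the backbone and $w_g$ is

$$E=\frac1{2n}\sum_{i=1}^n\big(f_i(a\xi_i+b)-y_i\big)^2,\qquad \dot f=-\nabla_fE,\qquad\dot\gamma=-G\nabla_\gamma E.\tag{1}$$

In terms of $F=af$, the loss is

$$\mathcal E(F,z)=\frac1{2n}\sum_i\rho_i^2,\qquad\rho_i=F_i(\xi_i-z)-y_i .$$

Two lemmas describe its sublevel sets. The first bounds the norm needed to reach loss $\varepsilon$ with a given wall. Define

$$N(\varepsilon)=\varepsilon^{-1/2}(\varepsilon\vee q)^{-s}.$$

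**Lemma 4.3.** *There are constants $C_0\ge1$ and $C$ such that, for $|z|\le1$ and $C_0\ell\le\varepsilon\le\|y\|_\infty^2$, some $F^*\in\mathcal H$ satisfies $\mathcal E(F^*,z)\le\varepsilon/2$ and $\|F^*\|\le CN(\varepsilon)$.*

The second says that a small displacement of the wall costs nearly as much as building the pole from nothing.

**Lemma 4.4.** *Fix $\delta\in(0,1/2)$. There are positive constants $C_1,C_2,c,\varepsilon_*$ with the following property for large $n$. Suppose that $|z|\le1-\delta$, $\ell\le\varepsilon\le\varepsilon_*$ and $\mathcal E(F,z)\le\varepsilon$. Put $\nu=C_2(\varepsilon\vee h)$. Then:*

*(a) $\displaystyle\sum_{i:\,|\xi_i-z|\le C_1\varepsilon}F_i^2\ge cn/\varepsilon$.*

*(b) $\|F-F'\|\ge c\,\varepsilon^{-1/2}\nu^{-s}$ if $F'=0$, or if $\mathcal E(F',z')\le\varepsilon$ for some $z'$ with $|z'-z|\ge\nu$.*

We will show that $F$ travels a distance $O(N(\varepsilon))$ before the loss reaches $\varepsilon$. For $\varepsilon\ge h$, this pays for only a bounded number of the displacements in Lemma 4.4(b). The wall thus moves by $O(\varepsilon)$ while the loss halves, and these distances are summable. Additional arguments are needed once the loss resolves individual examples.

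**Theorem 4.5 (Pinning).** *Fix $\delta\in(0,1/2)$ and let $\sigma^2=\lambda_{\max}(G)$. There are positive constants $A,n_0,c$, depending only on $\delta,d,\Theta,y,K$ and a bound on the condition number of $G$, such that the following holds. If*

$$n\ge n_0,\qquad|z_0|\le1-2\delta,\qquad a_0^2\ge A\sigma,$$

*then the flow (1) satisfies*

$$|z_t-z_0|<\delta\quad\text{and}\quad|a_t|\ge c|a_0|\qquad\text{for all }t\ge0 .$$

*Moreover, $E_t\le C_0\ell$ for all sufficiently large $t$.*

Pinning yields lower bounds on the test errors at every time.

**Theorem 4.6.** *Under the conditions of Theorem 4.5, for all $t\ge0$,*

$$1+R_t^{\mathrm{src}}\ge\frac{c\,n^{-2/d}}{E_t+\ell}.$$

*If also $|g_t^{\mathrm{tgt}}|\ge\tau|a_t|$ on $\{x\in\Omega:|\xi-z_t|\le\tau\}$ for some $\tau\in[2q,1]$, then*

$$1+R_t^{\mathrm{tgt}}\ge\frac{c\,\tau^2}{E_t+\ell}.$$

*Here $c>0$ may depend also on $y^{\mathrm{tgt}}$.*

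**Remark.** The flow conserves $\gamma^TG^{-1}\gamma-\|f\|^2$. Each positive level set of this quantity is connected. It also contains a solution with zero source test error, of the form $a=0$, $f=y/b$. Thus neither the conservation law nor a lack of expressive power accounts for the failure.

### 4.4 Discussion

#### 4.4.1 Random Initialization

There is a unique vector in $\operatorname{span}(\Phi_1^{\mathrm{src}},\Phi_0^{\mathrm{src}})$ whose source gate is $\xi-z$. Let $\psi_z$ be its target gate. For the target error we need one scalar nondegeneracy condition, $\psi_1(e^{\mathrm{src}})\neq0$.

**Corollary 4.7.** *Run (1) from a standard Gaussian $w_g$.*

*(a) There are $c>0$ and an event of positive probability, both independent of $n$, on which, for all large $n$,*

$$\liminf_{t\to\infty}\,(1+R^{\mathrm{src}}_t)\ge c\,n^{1-2/d}/\log n .$$

*If $\psi_1(e^{\mathrm{src}})\neq0$, they can be chosen so that also $\liminf_{t\to\infty}R_t^{\mathrm{tgt}}\ge cn/\log n$.*

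*(b) Let $G$ depend on $n$, with $\sigma\to\infty$ and bounded condition number. Then $\liminf_{t\to\infty}(1+R_t^{\mathrm{src}})\ge n^{1-2/d}/\log^2n$ with probability at least $p_{\mathrm{wall}}-o(1)$.*

Part (b) applies when all source inputs serve as basis examples, as in [1], provided $w_1^{\mathrm{src}},w_2^{\mathrm{src}}$ are fixed and nonzero and $\mathcal K$ is continuous and universal. Indeed, by Assumption 3.2, every weak limit of the empirical measures has a density bounded below. Every limit point of the bounded sequence $G/n^2$ is therefore nonsingular. With this basis, the gate is automatically large enough with probability tending to one.

#### 4.4.2 Speed of Training

**Corollary 4.8.** *Fix $G$ and an initial gate satisfying the conditions of Theorem 4.5. There are positive constants $c,C$, independent of $n$, such that*

$$c\,t^{-2/(d+4)}\le E_t\le C\,t^{-2/(d+4)}$$

*whenever $t\ge1$ and $E_t\ge h$.*

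This rate is the same for every smooth label function $y\ge1$. With a frozen constant gate, convexity would give $E_t=O(1/t)$.

## 5 Conclusion

The zero set of a distribution-informed gate can survive training, because the singularity it creates in the backbone pins it. The network then fits smooth noiseless labels while its test error diverges with the sample size. In the frozen model, Theorem 4.2 shows that rejecting initial gates whose wall meets the domain removes the polynomial divergence.

**Limitations:** The width tends to infinity first, and the dimension is fixed. The pinning theorem assumes $f_0=0$, fixed $\beta$, a large enough initial gate, and the source loss alone. The test-error bounds are two-sided only for the target error with a frozen gate. We report no experiments.

# A Appendix

Appendix A.1 collects notation and approximation estimates. Appendices A.2–A.10 prove the results in the order in which they were stated.

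## A.1 Notation and Approximation Estimates

Throughout, $n$ is large, and $c,C$ denote positive constants independent of $n$ and $t$. Put

$$\mathcal S=\operatorname{span}\{\Theta(\cdot,x_i):x_i\in X\},\qquad|F|_X^2=\sum_{x_i\in X}F_i^2 .$$

Functions in $\mathcal H$ are extended to $H^s(\mathbb R^d)$ by a fixed bounded linear operator. For a cube $Q$, let $\pi_Q(F)$ be the uniform distance on $Q$ from $F$ to the polynomials of degree at most $d$. We use the interpolation inequality

$$\|F\|^2\le C\|F\|_{L^2(\Omega)}\|F\|_{H^{d+1}(\Omega)}.\tag{2}$$

Assumption 3.2 and a dyadic summation give, for the source inputs, every $z$ and every $\lambda\ge\ell$,

$$\#\{i:|\xi_i-z|\le\lambda\}\le Cn\lambda,\qquad\sum_i(|\xi_i-z|\vee\lambda)^{-2}\le Cn/\lambda.\tag{3}$$

The next lemma collects standard scattered-data estimates [20].

**Lemma A.1.**

*(a) $\lambda_{\min}(\Theta(X,X))\ge cq$. Equivalently, $\|F\|^2\le Cq^{-1}|F|_X^2$ for $F\in\mathcal S$.*

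*(b) For disjoint cubes $Q$ of common side $\nu\le1$, $\sum_Q\pi_Q(F)^2\le C\nu\|F\|^2$.*

*(c) There is an integer $k=k(d)$ with the following property. Let $S\subset Q$ be cubes whose side ratio is bounded below, and divide $S$ into $k^d$ congruent cells. Then $\sup_Q|F|\le C(\pi_Q(F)+m)$. Here $m$ may be either the root mean square of $F$ on $S$, or the maximum of $|F|$ on any finite set that meets every cell.*

*(d) $\int_\Omega F^2\le Ch^d\sum_{i\ \mathrm{source}}F_i^2+Ch^{d+1}\|F\|^2$.*

*Proof.* (a) Interpolate a vector $u$ by disjointly supported smooth bumps of radius $q/(3K)$. Their sum has squared $H^j$ norm at most $Cq^{d-2j}|u|^2$ for $j=0,d+1$. By (2), its squared norm in $\mathcal H$ is at most $Cq^{-1}|u|^2$. The minimum-norm interpolant lies in $\mathcal S$ and has squared norm $u^T\Theta(X,X)^{-1}u$.

(b) The Bramble–Hilbert inequality on the unit cube, for integer or fractional $s$, states that $\inf_P\|F-P\|_{H^s}\le C|F|_{H^s}$, where $P$ ranges over polynomials of degree less than $s$ [19]. Sobolev embedding and scaling give $\pi_Q(F)^2\le C\nu^{2s-d}|F|_{H^s(Q)}^2$, and $2s-d=1$. The squared seminorms over disjoint cubes sum to at most $|F|^2_{H^s(\mathbb R^d)}$.

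(c) Let $P$ have degree at most $d$. By scaling and equivalence of norms, $\sup_Q|P|\le C\sup_S|P|$, and $\sup_S|P|$ is at most $C$ times the root mean square of $P$ on $S$. Also $\sup_S|\nabla P|\le C\sup_S|P|/\operatorname{side}(S)$. For large $k$, any set meeting every cell therefore contains a point where $|P|\ge\frac12\sup_S|P|$. Apply these facts to a best approximant of $F$.

(d) Tile $\mathbb R^d$ by cubes of side $Ch$, with $C$ large. For each tile meeting $\Omega$, its concentric triple contains a cube $S\subset\Omega$ of comparable side. Each cell of $S$ contains a source input by Assumption 3.2. The triples split into $3^d$ disjoint families, so (b) and (c) give the claim. ∎

The following lemma converts large values at training inputs into test error.

**Lemma A.2.** *For every $z$ there are disjoint cubes $S_i\subset\Omega$, each contained in the ball of radius $q$ about $x_i$, on which $|\xi-z|\ge cq$, such that*

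$$\sum_{i\in I}F_i^2\le Cn\sum_{i\in I}\int_{S_i}F^2+\frac12|F|_X^2\tag{4}$$

*for all $F\in\mathcal S$ and all index sets $I$. In particular,*

$$\int_\Omega F^2(\xi-z)^2\ge cq^2|F|_X^2/n.\tag{5}$$

*Proof.* Let $Q_i$ be the cube of side $\theta q$ centered at $x_i$. These cubes are disjoint for small $\theta$. Each contains a cube $S_i\subset\Omega$ of side $c_d\theta q$ on which $|\xi-z|\ge c_d\theta q$. By Lemma A.1(c),

$$F_i^2\le C\pi_{Q_i}(F)^2+C|S_i|^{-1}\int_{S_i}F^2,$$

with $C$ independent of $\theta$. By parts (b) and (a), $\sum_i\pi_{Q_i}(F)^2\le C\theta q\|F\|^2\le C\theta|F|_X^2$. Fixing $\theta$ small gives (4), since $q^{-d}=n$. Taking all indices gives (5). ∎

## A.2 Proof of Lemma 3.3

It suffices to treat the polynomially many boxes with corners in $(n')^{-2}\mathbb Z^d\cap[-2,2]^d$, since they approximate the others from inside and outside to volume $O((n')^{-2})$. Chernoff's inequality and a union bound show that, with probability tending to one, every box $B$ contains at most $C(n'|B|+\log n')$ draws.

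Fix a box $B\subset\Omega$ with sides $b_j$ and volume at least $C'\log n'/n'$, where $C'\ge1$. Put $\eta=\kappa(n')^{-1/d}$, and let $B^+$ be the concentric box with sides $b_j+2\eta$. Only points of $B^+$ can cause a point of $B$ to be discarded, and each excludes volume at most $\prod_j\min(b_j,2\eta)$.

Note that $(b+2\eta)\min(b,2\eta)\le4\eta b$. As long as the upper count holds for $B^+$, the excluded volume in $B$ is therefore at most

$$C\big(n'(4\eta)^d|B|+(2\eta)^d\log n'\big)\le C\kappa^d|B|\le|B|/2 .$$

Until that count fails, each new draw lands in $B$ and is kept with conditional probability at least $c|B|$. By stochastic domination and Chernoff's inequality, the probability that the upper count holds but fewer than $cn'|B|/2$ points are kept in $B$ is at most $e^{-cn'|B|/8}$.

For large $C'$, a union bound applies. It also gives $n\asymp n'$. For smaller boxes the required lower bound is vacuous when $K$ is large. Separation holds by construction. ∎

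## A.3 Proof of Lemma 4.1

The space of the product kernel consists of the functions $(x,r)\mapsto\langle\mathbf f(x),\Phi_x(\mathbb P^r)\rangle$ with $\mathbf f\in\mathcal H\otimes V$, under the quotient norm. By linear independence there is $u^r\in V$ whose gate is $1$ on domain $r$ and $0$ on the other domain. Then $\mathbf f=y^{\mathrm{src}}u^{\mathrm{src}}+y^{\mathrm{tgt}}u^{\mathrm{tgt}}$ fits all labels, so the minimum-norm interpolant has bounded norm.

Multiplication by an affine function is bounded on $H^s(\Omega)$. The prediction on each domain is therefore bounded in $H^s$, which gives $R^{\mathrm{tgt}}=O(1)$. The source residual vanishes at the source inputs, so Lemma A.1(d) gives $R^{\mathrm{src}}=O(h^{d+1})$. ∎

## A.4 Proof of Theorem 4.2

In this proof, constants may depend on the initialization. They are almost surely finite and positive.

Almost surely, no gate vanishes at a labeled input. The flow minimizes a strictly convex quadratic on $f_0+\mathcal S$, and converges to the interpolant $f_\infty$. Put $F=a(f_\infty-f_0)\in\mathcal S$. Then

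$$F_i=\frac{y_i}{\xi_i-z}+O(1)$$

at source inputs, and $F_i=O(1)$ at labeled target inputs. Lemma A.1(a,d) gives

$$R^{\mathrm{tgt}}\le C+C\int_\Omega F^2\le C+CL^2|F|_X^2/n.\tag{6}$$

If $|z|>1$, then $|F|_X^2=O(n)$, which proves that case.

We next need a tail bound. Conditionally on $g^{\mathrm{tgt}}$, the pair $(a,b)$ is a nondegenerate Gaussian, so $z=-b/a$ has a bounded density. For any $j\ge1$ numbers $\xi_i$ determined by the inputs and $g^{\mathrm{tgt}}$,

$$\Pr\Big(\sum_i(\xi_i-z)^{-2}>j^2L^{1/2}\ \Big|\ g^{\mathrm{tgt}}\Big)\le CL^{-1/4}.\tag{7}$$

To see this, set $\lambda=j^{-1}L^{-1/4}$. Some $|\xi_i-z|$ is below $\lambda$ with probability at most $Cj\lambda$. The sum of the terms with $|\xi_i-z|\ge\lambda$ has expectation at most $Cj/\lambda$, and Markov's inequality gives (7).

Let $I=\{i:|g^{\mathrm{tgt}}(x_i)|\ge1/L\}$. The remaining inputs lie in a slab of width $C/L$, so by separation there are at most $Cn/L$ of them. Apply (7) to all source inputs and to those outside $I$. With probability tending to one,

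$$|F|_X^2\le Cn^2L^{1/2},\qquad\sum_{i\notin I}F_i^2\le Cn^2L^{-3/2}.$$

The first bound and (6) give $R^{\mathrm{tgt}}\le CnL^{5/2}$.

Suppose $|z|<1$. By Assumption 3.2, at least $L$ source inputs satisfy $|\xi_i-z|\le C\ell$. Hence $|F|_X^2\ge cn^2/L$, and (5) gives $1+R^{\mathrm{src}}\ge cn^{1-2/d}/L$.

It also follows that $I$ carries at least three quarters of $|F|_X^2$. For $i\in I$ we have $|g^{\mathrm{tgt}}|\ge1/(2L)$ on $S_i$. Thus (4) gives

$$1+R^{\mathrm{tgt}}\ge c\int_\Omega F^2(g^{\mathrm{tgt}})^2\ge cL^{-2}|F|_X^2/n\ge cnL^{-3}.$$

The extra logarithms in the statement absorb the random constants. ∎

## A.5 Proof of Lemma 4.3

Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $[-1/2,1/2]$, and one outside $[-1,1]$. Then $\varphi(u)=\chi(u)/u$ belongs to $H^{d+1}(\mathbb R)$. For a small constant $c$, set $\lambda=c\varepsilon\le1$ and

$$F^*=y\,\lambda^{-1}\varphi\big((\xi-z)/\lambda\big).$$

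Take $C_0\ge1/c$, so that $\lambda\ge\ell$. The residual vanishes outside $|\xi-z|\le\lambda$ and is bounded inside. By (3), $\mathcal E(F^*,z)\le C\lambda\le\varepsilon/2$.

We have $\|F^*\|_{H^j}\le C\lambda^{-1/2-j}$ for $j=0,d+1$. By (2), $\|F^*\|\le C\varepsilon^{-1/2-s}$, which proves the case $\varepsilon\ge q$.

If $\varepsilon<q$, replace $F^*$ by its interpolant in $\mathcal S$. The loss is unchanged. By Lemma A.1(a) and (3), the squared norm is at most $Cq^{-1}n/\varepsilon=Cq^{-2s}/\varepsilon$. ∎

## A.6 Proof of Lemma 4.4

Call an input *good* if its residual for $(F,z)$ has absolute value at most $1/2$. When a second pair $(F',z')$ is present, require the same for that pair. At most $16n\varepsilon$ inputs are not good. At a good input,

$$\tfrac12\le|F_i|\,|\xi_i-z|\le C,\tag{8}$$

and likewise for $(F',z')$.

Let $B$ be the box in which $|\xi-z|\le C_1\varepsilon$ and every other coordinate has absolute value at most $\delta/(4d)$. We choose $C_1$ large, then $C_2\ge4C_1$ large, and then $\varepsilon_*$ small and $n$ large so that $\nu\le\delta/(2d)$. In particular $B\subset\Omega$.

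Since $n\varepsilon\ge L$, Assumption 3.2 shows that $B$ contains at least $cC_1n\varepsilon$ good inputs, with $c$ independent of $C_1,C_2$. Together with (8), this proves (a).

For (b), tile the slab $|\xi-z|\le\nu/2$ by cubes $Q$ of side $\nu$, and keep those that meet $B$. They lie in $\Omega$. In each, choose a cube $S_Q$ of side $\nu/4$ on which $\xi\ge z+\nu/4$, and divide it into cells as in Lemma A.1(c).

For large $C_2$, every cell contains at least $cn\nu^d$ inputs and every $Q$ contains at most $Cn\nu^d$. These constants are independent of $C_1,C_2$. It follows that:

- at most $C\varepsilon\nu^{-d}$ cubes have a cell without a good input;
- at least $cC_1\varepsilon\nu^{-d}$ cubes contain a good input of $B$.

For large $C_1$, at least $\varepsilon\nu^{-d}$ cubes therefore contain a good input of $B$ and have a good input in every cell.

Fix such a cube and put $U=F-F'$. If the second pair is present, then $|\xi-z'|\ge\nu/2$ on $Q$. In both cases of the lemma, $|F'_i|\le C/\nu$ at the good inputs of $Q$. By (8), $|U|\le C/\nu$ at the good inputs of $S_Q$, whereas $|U|\ge1/(2C_1\varepsilon)-C/\nu$ at a good input of $B\cap Q$. Lemma A.1(c) gives

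$$\frac1{2C_1\varepsilon}\le C\pi_Q(U)+\frac C\nu ,$$

with $C$ independent of $C_2$. Since $\nu\ge C_2\varepsilon$, taking $C_2$ large yields $\pi_Q(U)\ge c/\varepsilon$.

Summing with Lemma A.1(b), we obtain $\nu\|U\|^2\ge c\,\varepsilon^{-1}\nu^{-d}$. This is (b), because $d+1=2s$. ∎

## A.7 Proof of Theorem 4.5

Replacing $(f,\gamma,G,t)$ by $(\sqrt\sigma f,\gamma/\sqrt\sigma,G/\sigma^2,\sigma t)$ preserves (1), $F$ and $z$. We may therefore assume $\sigma=1$. Write $|\gamma|_G^2=\gamma^TG^{-1}\gamma$, and define

$$v^2=\|\dot f\|^2+|\dot\gamma|_G^2=-\dot E,\qquad D=\nabla_F\mathcal E=\frac1n\sum_i\rho_i(\xi_i-z)\Theta(\cdot,x_i).$$

The flow stays in the finite-dimensional space $\mathcal S\times\mathbb R^2$. It exists for all time because $\int v^2dt\le E_0$.

**Step 1: Conservation and speed.** Both $\|f\|^2$ and $|\gamma|_G^2$ have time derivative $-\frac2n\sum_i\rho_i(\rho_i+y_i)$, which equals $-2\langle D,F\rangle$ when $a\ne0$. Hence

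$$|\gamma_t|_G^2=|\gamma_0|_G^2+\|f_t\|^2.\tag{9}$$

Let $T$ be the first exit time from the open set $\{a\ne0,\ |z-z_0|<\delta\}$. By (9), $\gamma$ stays away from zero. A finite $T$ would therefore satisfy $a_T\ne0$ and $|z_T-z_0|=\delta$.

We work up to time $T$, so that $|z|\le1-\delta$. Then $|a|\le|\gamma|_G\le C|a|$, and (9) gives $|a|\ge c|a_0|$ and $\|f\|\le C|a|$. Since $\dot f=-aD$, $F=af$ and $z=-b/a$,

$$v\ge|a|\,\|D\|,\qquad\|\dot F\|\le C|a|v,\qquad|\dot z|\le Cv/|a| .$$

Consequently,

$$a^2\|D\|^2\le-\dot E,\qquad\|D\|\,\|\dot F\|\le-C\dot E,\qquad\|D\|\,|\dot z|\le-C\dot E/a_0^2.\tag{10}$$

**Step 2: Length of the trajectory.** Suppose $E\ge C_0\ell$. Apply Lemma 4.3 to the current wall, with $\varepsilon=E$. Convexity of $\mathcal E$ in $F$ gives $\langle D,F-F^*\rangle\ge E/2$. Put $M=|\gamma|_G\|f\|$, so that $M\ge\|F\|$. Then

$$\|D\|\ge\frac{cE}{M+N(E)},\qquad-\langle D,F\rangle\le C\|D\|N(E).$$

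Combining these inequalities with the first part of (10),

$$\frac{d}{dt}M^2=-2\big(\|f\|^2+|\gamma|_G^2\big)\langle D,F\rangle\le Ca^2\|D\|N(E)\le C\big(M+N(E)\big)N(E)\frac{-\dot E}{E}.$$

The function $\sqrt u\,N(u)$ is nonincreasing, so $\int_\varepsilon^\infty N(u)\,du/u\le2N(\varepsilon)$. Let $\bar M_t=\sup_{[0,t]}M$. Since $M_0=0$, integration gives

$$\bar M_t^2\le C\big(\bar M_t+N(E_t)\big)N(E_t).$$

Therefore

$$M\le CN(E),\qquad\|D\|\ge cE/N(E).\tag{11}$$

Inserting (11) into (10) and integrating once more,

$$\int_0^t\|\dot F\|\le CN(E_t),\qquad\int_0^t|\dot z|\le CN(E_t)/a_0^2\qquad\text{while }E_t\ge C_0\ell.\tag{12}$$

Fix a small constant $\varepsilon_0<\min(\varepsilon_*,1/2)$. We divide the trajectory at the loss levels $\varepsilon_0$, $C_0\ell$ and $1/(8n)$. We show that in each of the four resulting stages, the wall moves by less than $\delta/4$.

**Step 3: The stages with $E\ge C_0\ell$.** Consider first the second stage, $C_0\ell\le E\le\varepsilon_0$. Split it into periods on which $\varepsilon/2\le E\le\varepsilon$, with $\varepsilon=2^{-j}\varepsilon_0$. By (12), the path of $F$ in one period has length at most $CN(\varepsilon)$.

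Mark the start of the period, and then each time at which $z$ is at distance $\nu=C_2(\varepsilon\vee h)$ from its value at the previous mark. By Lemma 4.4(b), $F$ moves by at least $c\varepsilon^{-1/2}\nu^{-s}$ between consecutive marks. The displacement of the wall during the period is thus at most

$$C\nu\Big(\frac{\nu}{\varepsilon\vee q}\Big)^s\le\begin{cases}C\varepsilon,&\varepsilon\ge h,\\ ChL,&\varepsilon<h.\end{cases}$$

Here we used $(h/q)^s\le L$. There are $O(L)$ periods, so the total displacement is at most $C\varepsilon_0+ChL^2$. This is less than $\delta/4$ for small $\varepsilon_0$ and large $n$.

With $\varepsilon_0$ now fixed, (12) bounds the displacement in the first stage by $C\varepsilon_0^{-1/2-s}/A$. This is less than $\delta/4$ for large $A$.

**Step 4: The stage $1/(8n)\le E\le C_0\ell$.** Here (11) is unavailable, because the loss may be concentrated on examples lying on the wall. We instead show that the wall cannot cross many gaps between examples.

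Suppose that during this stage $z$ sweeps an interval of length $\delta/4$. Divide that interval into $2n$ pieces of length $5\omega$, where $\omega=\delta/(40n)$. At least $n$ pieces have no $\xi_i$ in their interior. For each of these, let $J$ be its middle part, of length $3\omega$.

The wall crosses each $J$ during a time interval throughout which $z\in J$. These time intervals are disjoint. During one of them, the loss therefore drops by at most

$$\Delta=C_0L/n^2 .$$

We consider this crossing. Throughout it, $|\xi_i-z|\ge\omega$ for all $i$, and $\frac14\le\sum_i\rho_i^2\le2C_0L$.

*The backbone changes little.* Lemma A.1(a) and $q\ge1/n$ give $\|D\|^2\ge cq\,\omega^2/n^2\ge cn^{-5}$. By (10), the change of $F$ between any two times of the crossing is, in the uniform norm, at most

$$C\int\|\dot F\|\le C\Delta n^{5/2}\le CL\sqrt n.\tag{13}$$

*The force on the wall is small at two separated positions.* Put $\Gamma=\sum_iF_i\rho_i=-n\,\partial_z\mathcal E$. From $\dot E=\langle D,\dot F\rangle-\Gamma\dot z/n$ and (10),

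$$\int|\Gamma|\,|\dot z|\le Cn\Delta\le CL/n .$$

Each third of $J$ has length $\omega$. Hence the crossing contains states $(F^{(1)},z^{(1)})$ and $(F^{(2)},z^{(2)})$, with walls in the first and last thirds of $J$, at both of which $|\Gamma|\le CL$.

*Distant examples contribute little to the force.* Let $I=\{i:|\xi_i-z^{(1)}|\le L^4/n\}$. By (3), $|I|\le CL^4$. In either state, every $i\notin I$ satisfies $|\xi_i-z|\ge\lambda:=L^4/(2n)$. Moreover $|F_i\rho_i|\le(C|\rho_i|+\rho_i^2)/|\xi_i-z|$. Cauchy–Schwarz and (3) give

$$\sum_{i\notin I}|F_i\rho_i|\le C\sqrt{nL/\lambda}+CL/\lambda\le CnL^{-3/2}.$$

*Nearby examples force a large change.* Their contribution to $\Gamma$ is

$$\Gamma_I(F,z)=\sum_{i\in I}\big(F_i^2(\xi_i-z)-F_iy_i\big).$$

During the crossing, $|F_i|\le C\sqrt L/\omega\le Cn\sqrt L$, and $|\xi_i-z|\le2L^4/n$ for $i\in I$. By (13),

$$|\Gamma_I(F^{(2)},z^{(2)})-\Gamma_I(F^{(1)},z^{(2)})|\le CL^{10}\sqrt n .$$

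On the other hand, Lemma 4.4(a) with $\varepsilon=C_0\ell$ gives

$$|\Gamma_I(F^{(1)},z^{(2)})-\Gamma_I(F^{(1)},z^{(1)})|\ge\omega\sum_{i\in I}(F_i^{(1)})^2\ge cn/L .$$

Together these estimates imply

$$cn/L\le CL+CnL^{-3/2}+CL^{10}\sqrt n ,$$

which is false for large $n$. The displacement in this stage is therefore less than $\delta/4$.

**Step 5: The stage $E\le1/(8n)$.** Now every $|\rho_i|\le1/2$. Since $y_i\ge1$, the wall cannot touch any input. By Assumption 3.2, every interval of length $C\ell$ in $[-1+\delta,1-\delta]$ contains some $\xi_i$. The displacement is at most $C\ell<\delta/4$.

Adding the four displacements excludes $T<\infty$. Finally, (10) and (11) give $-\dot E\ge ca_0^2E^2/N(E)^2$ while $E\ge C_0\ell$. The loss thus reaches $C_0\ell$ in finite time. ∎

## A.8 Proof of Theorem 4.6

Put $\varepsilon=E_t+\ell$. If $\varepsilon>\varepsilon_*$, both bounds hold for small $c$. Otherwise, Theorem 4.5 and Lemma 4.4(a) give $|F|_X^2\ge cn/\varepsilon$. We have $F\in\mathcal S$, and the source prediction is $F\cdot(\xi-z)$. Hence (5) proves the first bound.

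For the second, take $I=\{i:|\xi_i-z|\le\tau/2\}$. Since $E_t\le E_0$,

$$\sum_{i\notin I}F_i^2\le4\tau^{-2}\sum_i(y_i+\rho_i)^2\le Cn\tau^{-2}.$$

For $i\in I$, the cube $S_i$ lies in the slab $|\xi-z|\le\tau$, where $|fg^{\mathrm{tgt}}|\ge\tau|F|$. Thus (4) gives

$$\tfrac12|F|_X^2\le Cn\tau^{-2}\Big(1+\int_\Omega(fg^{\mathrm{tgt}})^2\Big)\le Cn\tau^{-2}(1+R^{\mathrm{tgt}}).$$

Combining this with $|F|_X^2\ge cn/\varepsilon$ finishes the proof. ∎

## A.9 Proof of Corollary 4.7

(a) The conditions of Theorem 4.5 hold on a fixed event of positive probability. The source bound follows from Theorems 4.5 and 4.6.

Under (1), $w_g$ moves only along $\Phi_1^{\mathrm{src}}$ and $\Phi_0^{\mathrm{src}}$. Therefore

$$g_t^{\mathrm{tgt}}=a_t\psi_{z_t}+g^\perp,$$

where $g^\perp$ is a centered Gaussian affine function, constant in time and independent of $\gamma_0$.

The cap $\{x\in\Omega:\xi\ge1-8\delta\}$ shrinks to $e^{\mathrm{src}}$ as $\delta\to0$. If $\psi_1(e^{\mathrm{src}})\ne0$, continuity gives $0<\tau\le\delta<1/8$ such that $|\psi_z|\ge2\tau$ on this cap for all $z\in[1-4\delta,1]$. Consider the event

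$$z_0\in[1-3\delta,1-2\delta],\qquad\|g^\perp\|_\infty\le1,\qquad|a_0|\ge A'.$$

It has positive probability for every $A'$. For large $A'$, Theorem 4.5 gives $z_t\in[1-4\delta,1-\delta]$ and $|a_t|\ge1/\tau$ for all $t$. Hence $|g_t^{\mathrm{tgt}}|\ge\tau|a_t|$ on the slab $|\xi-z_t|\le\tau$ in $\Omega$, and Theorem 4.6 applies.

(b) A bounded condition number gives uniformly bounded densities for $z_0$ and $a_0/\sigma$. For fixed $\delta$, the conditions of Theorem 4.5 therefore hold with probability at least $p_{\mathrm{wall}}-C\delta-C\sqrt{A/\sigma}$, where $C$ is independent of $\delta$. The additional logarithm absorbs the constant in Theorem 4.6. Let $n\to\infty$ and then $\delta\to0$. ∎

## A.10 Proof of Corollary 4.8

Use the normalization of Appendix A.7, and allow constants to depend on $\gamma_0$. For $E\ge h$ we have $N(E)=E^{-(d+2)/2}$.

By (9) and (11), $|\gamma|_G^2\le|\gamma_0|_G^2+M\le CN(E)$. Conversely, for $h\le E\le\varepsilon_*$, Lemma 4.4(b) with $F'=0$ gives $|\gamma|_G^2\ge M\ge\|F\|\ge cN(E)$. For $E>\varepsilon_*$, the same lower bound on $|\gamma|_G^2$ follows from (9). Hence

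$$a^2\asymp|\gamma|_G^2\asymp E^{-(d+2)/2}.\tag{14}$$

Equations (10), (11) and (14) give $-\dot E\ge cE^{2+(d+2)/2}$. Integration proves the upper bound.

For the lower bound, fix a large constant $\Lambda$. If $\Lambda E_t\ge E_0$, the claim is immediate for $t\ge1$. Otherwise choose $t'<t$ with $E_{t'}=\Lambda E_t$. For large enough $\Lambda$, (14) and Cauchy–Schwarz give

$$cE_t^{-(d+2)/2}\le\big(|\gamma_t|_G-|\gamma_{t'}|_G\big)^2\le t\int_{t'}^tv^2\le\Lambda tE_t .$$

Thus $E_t\ge ct^{-2/(d+4)}$. ∎
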